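# The Query Complexity of Per-Token Divergence Constraints: Robust Evaluation and Optimal Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of queries needed to compute the largest or smallest expected reward of an autoregressive model when every next-token distribution may move within an $f$-divergence ball of radius $\rho$. This is robust policy evaluation with a simulator and an unrestricted state space, for which existing guarantees are exponential in the sequence length $T$. We show that the complexity is governed by the total budget $B=\rho T$. For accuracy $\varepsilon$, let $L=\log(1/\varepsilon)$ and $K=B+L/\log(2+L/B)$. For large $T$, and for $\chi^2$, KL and likelihood-ratio balls, $T^{O(K)}$ queries suffice over any alphabet. Conversely, $T^{\Omega(K/\log(2+B/L))-1}$ queries are necessary, even when the model is a sequence of fair coins. At a fixed budget the complexity is therefore $T^{\Theta(L/\log L)}$, so there is a polynomial approximation scheme but no fully polynomial one. At a fixed accuracy it is polynomial in $T$ exactly when $B$ is bounded. The same exponents govern near-optimal decoding.

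## 1 Introduction

An autoregressive model generates a sequence one token at a time. Language models have this form, as do the trajectories of a fixed policy in reinforcement learning and the training data of an online learner. The expected reward of such a model is easy to estimate: $O(\varepsilon^{-2})$ sampled sequences suffice, however many histories there are.

The deployed model often differs slightly from the simulated one at every step. The dynamics may be misspecified, a decoder may steer each token toward a reward (Mudgal et al., 2024), or an attacker may tamper with a few training examples (Mahloujifar et al., 2018). A standard description lets each conditional distribution vary in its own divergence ball. This is the rectangular uncertainty set of robust Markov decision processes (MDPs), and the extreme expected reward solves a robust Bellman equation (Iyengar, 2005; Nilim and El Ghaoui, 2005).

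The statistical theory of this equation is well developed for small state spaces. Here, however, the states are prefixes, so tabular bounds are exponential in $T$. Methods that ignore the number of states sample a tree of depth $T$ and are exponential too (Kearns et al., 2002; Shazman et al., 2025).

There is reason to hope for much less. If each token has $\chi^2$ radius $\rho$, the law of the whole sequence stays in a $\chi^2$ ball of radius $e^{\rho T}$. Optimizing over that larger ball takes only $\mathrm{poly}(e^{\rho T},1/\varepsilon)$ sampled sequences (Duchi and Namkoong, 2021). This leaves two questions: (a) Can the exponential dependence on $T$ be removed when $\rho T$ is moderate? (b) If so, is the per-token problem as easy as the sequence-level one? We show that the answers are yes and no, respectively.

### 1.1 Contributions

Throughout, logarithms are natural and

$$B=\rho T,\qquad L=\log\frac1\varepsilon,\qquad K=B+\frac{L}{\log(2+L/B)}.$$

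Our findings are as follows.

(a) For fixed $B$ and $\varepsilon$, polynomially many queries in $T$ suffice. No structure is required of the model or the reward (Theorem 3.1).

(b) The degree of the polynomial must grow with both $B$ and $1/\varepsilon$. In particular, no bound of the form $C(B)\,\mathrm{poly}(T,1/\varepsilon)$ is possible (Theorem 3.2).

(c) Both statements extend to sampling from a near-optimal perturbed model (Theorem 4.1).

| Regime | Lower bound | Upper bound |
|---|---|---|
| $B$ fixed, $\varepsilon$ small | $T^{\Omega(L/\log L)}$ | $T^{O(L/\log L)}$ |
| $B=O(L)$, $\varepsilon$ small | $T^{\Omega(K)}$ | $T^{O(K)}$ |
| $\varepsilon$ fixed, $B$ large | $T^{\Omega(B/\log B)}$ | $T^{O(B)}$ |

*Table 1. Query complexity. The table applies when $T\ge\mathrm{poly}(B/\varepsilon)$ for $\chi^2$ and likelihood-ratio balls, and when $T\ge e^{O(B/\varepsilon)}$ for KL balls.*

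The exponents match up to a constant factor in the first two rows. A factor $\log B$ remains in the third. To our knowledge, neither an upper bound polynomial in $T$ nor a superpolynomial lower bound was previously known at bounded $B$.

### 1.2 Related Work

**Robust MDPs.** Yang et al. (2022) and Shi et al. (2023) give sample complexities that grow with the number of states. Following Duchi and Namkoong (2021) and Yang et al. (2022), we control a one-step error by passing to the dual problem and bounding its objective uniformly over the dual variables. The closest result without dependence on the number of states is the robust sparse sampling of Shazman et al. (2025). It also optimizes over actions, and its cost is exponential in the horizon. Liu et al. (2022) use multilevel Monte Carlo to debias a single robust backup.

**Nested simulation.** Multilevel Monte Carlo (Giles, 2008) estimates nested expectations at nearly the usual Monte Carlo rate when the depth is fixed (Syed and Wang, 2023). Krumscheid and Nobile (2018) apply it to parametric families of expectations. Goldberg and Chen (2018) give a polynomial approximation scheme for path-dependent optimal stopping.

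Our contraction argument adapts the weighted norms used for backward stochastic differential equations (El Karoui et al., 1997). Combining Picard iteration with multilevel sampling is the idea behind multilevel Picard methods, which are fully polynomial for semilinear heat equations (Hutzenthaler et al., 2022). Our lower bound shows that the discrete problem with arbitrary path-dependent rewards has no such guarantee.

**Tampering and query lower bounds.** For fair coins, our perturbations are the sources of Santha and Vazirani (1986). The efficient tampering attacks of Austrin et al. (2014) and Mahloujifar et al. (2018) guarantee a certain bias on every function. We ask instead for the best bias on the given function. Our lower bound uses moment matching, as in the estimation of $L_1$ norms (Lepski et al., 1999; Cai and Low, 2011). It also uses bounded indistinguishability (Bogdanov et al., 2016), whose degree multiplies under block composition (see Sherstov, 2013).

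## 2 Preliminaries

**Autoregressive models.** Let $\Sigma$ be a finite alphabet. A model $P$ assigns a distribution $P(\cdot|h)$ on $\Sigma$ to each prefix $h$ of length $|h|<T$. A reward is a function $r:\Sigma^T\to[0,1]$.

We write $\mathbb E_h$ for expectation over a completion $Y$ of $h$ drawn from $P$, and $\mathbb E_y$ for expectation over $y\sim P(\cdot|h)$. For a function $U$ on strings of length at most $T$, let $PU(h)$ and $\sigma_U(h)^2$ be the mean and variance of $U(hy)$.

**Robust value.** Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Define

$$\mathcal W(h)=\{w:\Sigma\to[0,\infty)\ :\ \mathbb E_y\,w(y)=1,\ \ \mathbb E_y\,f(w(y))\le\rho\}.$$

A model $Q$ is *admissible* if $Q(y|h)=w_h(y)P(y|h)$ with $w_h\in\mathcal W(h)$ for all $h$. By backward induction, the largest expected reward of an admissible model is $V(\emptyset)$, where $V=r$ on $\Sigma^T$ and

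$$V(h)=\max_{w\in\mathcal W(h)}\mathbb E_y[w(y)V(hy)].\tag{1}$$

The smallest expected reward is obtained by replacing $r$ with $1-r$. Taking tokens to be successor states gives the evaluation of a deterministic policy in an $(s,a)$-rectangular robust MDP.

**Query complexity.** A query returns either a sample from $P(\cdot|h)$ at a chosen prefix or the reward of a chosen string. Let $N=N(T,\rho,\varepsilon)$ be the least number of queries with which an algorithm can estimate $V(\emptyset)$ within $\varepsilon$, with probability at least $2/3$, for all $\Sigma$, $P$ and $r$. We always take $\rho\le1$, $B\ge1$ and $\varepsilon\le1/16$.

**Assumption 2.1.** The ratio $f(w)/w$ tends to infinity as $w\to\infty$, and for some $a\in(0,1]$,

$$f(w)\ge a\min\{(w-1)^2,|w-1|\}\ \text{ for all }w,\qquad f(1\pm\sqrt{a\rho})\le\rho .$$

Below, $c$ and $C$ denote positive constants that depend only on $a$. Let $M$ be the smallest number $M\ge2$ such that $f(w)\ge(2B/\varepsilon)w$ for all $w>M$.

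**Example 2.1.** The following satisfy Assumption 2.1 with $a=1/3$.

- *$\chi^2$ balls:* $f(w)=(w-1)^2$, with $M\le2+2B/\varepsilon$.
- *KL balls:* $f(w)=w\log w-w+1$, with $M\le e^{1+2B/\varepsilon}$.
- *Likelihood-ratio balls* $|w-1|\le\sqrt\rho$: take $f(w)=(w-1)^2$ on this interval and $f=\infty$ elsewhere, with $M=2$.

**Truncation and duality.** Let $\mathcal W_M(h)=\{w\in\mathcal W(h):w\le M\}$, and let $V_M$ solve (1) with $\mathcal W_M$ in place of $\mathcal W$.

**Lemma 2.1.** $0\le V(\emptyset)-V_M(\emptyset)\le\varepsilon/2$.

The gain from perturbing a single token is

$$DU(h)=\max_{w\in\mathcal W_M(h)}\mathbb E_y[(w(y)-1)U(hy)].$$

**Lemma 2.2.** Let $\varphi_{\lambda,\eta}(x)=\max_{0\le w\le M}\{w(x-\eta)-\lambda f(w)\}$. This function is convex with slopes in $[0,M]$, and

$$DU(h)=\inf_{\lambda>0,\ \eta\in\mathbb R}\big\{\lambda\rho+\eta+\mathbb E_y\,\varphi_{\lambda,\eta}(U(hy))\big\}-PU(h).$$

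## 3 Results on Evaluation

### 3.1 Upper Bound

The algorithm has three ingredients.

- We write $V_M$ as the nominal value plus the expected sum of the gains $DV_M$ along a nominal sequence. Iterating this equation converges in $O(K)$ steps, independently of $T$.
- Lemma 2.2 expresses each gain through ordinary expectations of convex Lipschitz functions.
- One multilevel sample estimates all these expectations at once. Most of its evaluations are coarse, so each iteration multiplies the cost by only $\mathrm{poly}(T,M)$.

**Theorem 3.1.** Under Assumption 2.1,

$$N\le\varepsilon^{-3}(TM)^{CK}.$$

### 3.2 Lower Bound

The hard rewards are built from blocks of $n$ fair bits.

- Consider a function of $\langle Z,y\rangle$ with a hidden vector $Z$. Its nominal fluctuations are governed by $\|Z\|_2$, while the gain from perturbation is governed by $\|Z\|_1$.
- We construct a dense and a sparse law for $Z$ that cannot be distinguished with $n^{\Omega(1)}$ noisy observations of the function.
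- Each observation is then replaced by a new instance of the same problem. Every added block multiplies the query cost, and we control how much it shrinks the difference in value.

**Theorem 3.2.** Under Assumption 2.1, if $T\ge(B/\varepsilon)^C$, then

$$N\ge T^{\,cK/\log(2+B/L)\,-1}.$$

The bound holds for reward queries alone, even when $\Sigma=\{\pm1\}$, $P$ is known to be uniform, and $r$ takes values in $\{0,1\}$.

**Remark 3.1.** The output probabilities of a quantum algorithm with $N$ queries are polynomials of degree at most $2N$ in the queried table (Beals et al., 2001). Our proof matches all low-degree moments, so Theorem 3.2 also holds for quantum algorithms.

### 3.3 Discussion on $B$ and $\varepsilon$

Rare rewards give two simpler lower bounds, valid for every $T$. The second shows that the exponential size of $M$ for KL balls reflects a real obstruction.

**Proposition 3.1.** (a) Under Assumption 2.1, $N\ge e^{aB/8}/3$. (b) For KL balls, $N\ge\lfloor e^{B/(4\varepsilon)}\rfloor/(3T)$.

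**Corollary 3.1.** Suppose Assumption 2.1 holds.

(a) Fix $B$. For sufficiently small $\varepsilon$ and $T\ge\max\{M,(B/\varepsilon)^C\}$, we have $N=T^{\Theta(L/\log L)}$. Moreover, $N$ is not bounded by any polynomial in $T$ and $1/\varepsilon$.

(b) Fix $\varepsilon$ and one of the families in Example 2.1, and let $B$ depend on $T$. Then $N$ is polynomially bounded in $T$ if and only if $B=O(1)$.

For instance, with $\chi^2$ balls of radius $1/T$ and $\varepsilon=T^{-1/C}$, the complexity is $T^{\Theta(\log T/\log\log T)}$. The enclosing sequence-level ball has polynomial complexity at the same accuracy.

## 4 Results on Decoding

An *$\varepsilon$-optimal decoder* is a randomized algorithm whose output string has an admissible law and expected reward at least $V(\emptyset)-\varepsilon$, on every instance. So that it can satisfy the constraint exactly, a decoder may also query the whole vector $P(\cdot|h)$.

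**Theorem 4.1.** Suppose Assumption 2.1 holds.

(a) There is an $\varepsilon$-optimal decoder that makes at most $|\Sigma|\,\varepsilon^{-3}(TM)^{CK}$ queries.

(b) If $T\ge(B/\varepsilon)^C$, every $(\varepsilon/2)$-optimal decoder needs at least $T^{\,cK/\log(2+B/L)-2}-1$ reward queries, even for uniform bits.

An online attacker who may overwrite each bit independently with probability $p$ produces an admissible law for the likelihood-ratio ball with $\rho=p^2$. Thus no black-box attack that is nearly optimal on every function can use $\mathrm{poly}(T,1/\varepsilon)$ queries, already at $p=T^{-1/2}$.

## 5 Discussion

The cost of evaluation and decoding under per-token constraints is a power of $T$ whose exponent is set by the total budget and the accuracy. We have determined this exponent up to a constant factor when $B=O(\log(1/\varepsilon))$.

Two gaps remain. For fixed accuracy and large $B$, we only place the exponent between $B/\log B$ and $B$. For KL balls with $T$ much smaller than $e^{B/\varepsilon}$, our upper bound pays for rare tokens in every iteration. We do not know whether $T^{O(K)}e^{O(B/\varepsilon)}$ queries suffice there.

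## References

- P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. *CRYPTO*, 2014.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 2013.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.
- N. El Karoui, S. Peng, M.-C. Quenez. Backward stochastic differential equations in finance. *Math. Finance*, 1997.
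- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv preprint, 2018.
- M. Hutzenthaler, A. Jentzen, T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.*, 2022.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- S. Krumscheid, F. Nobile. Multilevel Monte Carlo approximation of functions. *SIAM/ASA J. Uncertain. Quantif.*, 2018.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Z. Liu et al. Distributionally robust Q-learning. *ICML*, 2022.
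- S. Mahloujifar, D. Diochnos, M. Mahmoody. Learning under $p$-tampering attacks. *ALT*, 2018.
- S. Mudgal et al. Controlled decoding from language models. *ICML*, 2024.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.
- T. Shazman et al. Online robust planning under model uncertainty: a sample-based approach. arXiv preprint, 2025.
- A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
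- W. Yang, L. Zhang, Z. Zhang. Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Ann. Statist.*, 2022.

# Appendix

## A Proofs of Section 2

*Proof of Lemma 2.1.* Take $w\in\mathcal W(h)$. By the definition of $M$,

$$\mathbb E_y(w-M)_+\le\frac{\rho\varepsilon}{2B}=\frac{\varepsilon}{2T}.$$

Cap $w$ at $M$, and restore its mean by raising values below $1$ toward $1$. Both changes move values toward $1$, so they do not increase $f(w)$. The result lies in $\mathcal W_M(h)$, and the weighted mean of any $[0,1]$-valued function drops by at most $\varepsilon/(2T)$. Backward induction over the $T$ steps gives the claim. ∎

*Proof of Lemma 2.2.* This is the standard dual of a divergence ball (Ben-Tal et al., 2013; Yang et al., 2022), applied to $f$ restricted to $[0,M]$. Attach multipliers $\lambda\ge0$ and $\eta$ to the two constraints, and maximize the Lagrangian separately for each $y$.

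Slater's condition holds at $w\equiv1$, because $f(1)=0<\rho$ and $f$ is finite near $1$. Since $f\ge0$, the dual objective at $\lambda>0$ exceeds its value at $\lambda=0$ by at most $\lambda\rho$. So $\lambda=0$ may be omitted. Finally, $\varphi_{\lambda,\eta}$ is a maximum of affine functions with slopes in $[0,M]$. ∎

## B Proofs of Section 3.1

### B.1 Convergence of the iteration

For a function $\alpha$ on prefixes, let

$$S\alpha(h)=\mathbb E_h\sum_{s=|h|}^{T-1}\alpha(Y_{\le s}).$$

Define

$$V^0=0,\qquad V^{j+1}(h)=\mathbb E_h\,r(Y)+SDV^j(h).\tag{2}$$

Unrolling $V_M=PV_M+DV_M$ shows that $V_M$ is a fixed point of this iteration.

Set $k=\lceil8e^2K/a\rceil$, $\zeta=k/T$, $\beta=1+\zeta$ and $q=2\sqrt{B/(ak)}$. Then $q\le1/2$. We use the norm

$$\|U\|^2=\max_h\ \beta^{2|h|}\Big\{U(h)^2+\mathbb E_h\sum_{s=|h|}^{T-1}\beta^{s+1-|h|}\sigma_U(Y_{\le s})^2\Big\}.$$

**Lemma B.1.** Suppose that $|\alpha(h)|\le\max_{w\in\mathcal W_M(h)}|\mathbb E_y[(w(y)-1)U(hy)]|$ for all $h$. Then $\|S\alpha\|\le q\|U\|$.

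*Proof.* Let $\tau=\rho/a$. By Assumption 2.1, every $w\in\mathcal W(h)$ satisfies

$$\mathbb E_y[(w-1)^2;\,w\le2]\le\tau,\qquad\mathbb E_y[w-1;\,w>2]\le\tau .$$

Since $w-1$ has mean zero, we may center $U(hy)$. Applying Cauchy–Schwarz on $\{w\le2\}$ then gives

$$|\alpha(h)|\le\sqrt\tau\,\sigma_U(h)+2\tau\max_y|U(hy)|.$$

Hence, for $|h|=s$,

$$\alpha(h)^2\le2\tau\sigma_U(h)^2+8\tau^2\beta^{-2(s+1)}\|U\|^2.\tag{3}$$

Let $W=S\alpha$. Then $W=PW+\alpha$, and $W=0$ on $\Sigma^T$. The inequality $(x+x')^2\le\beta x^2+(\beta/\zeta)x'^2$ gives

$$W^2+\beta\sigma_W^2\le\beta P(W^2)+(\beta/\zeta)\alpha^2 .$$

Fix $h$ of length $t$. Evaluate this at $Y_{\le s}$, multiply by $\beta^{s-t}$, take expectations and sum over $s\ge t$. The terms in $W^2$ telescope, leaving

$$W(h)^2+\mathbb E_h\sum_s\beta^{s+1-t}\sigma_W(Y_{\le s})^2\le\frac1\zeta\,\mathbb E_h\sum_s\beta^{s+1-t}\alpha(Y_{\le s})^2.$$

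Multiply by $\beta^{2t}$ and insert (3). Since $\sum_{s\ge t}\beta^{t-s-1}\le1/\zeta$, we obtain

$$\|W\|^2\le\Big(\frac{2\tau}\zeta+\frac{8\tau^2}{\zeta^2}\Big)\|U\|^2.$$

As $\tau/\zeta=B/(ak)\le1/4$, the factor is at most $q^2$. ∎

**Lemma B.2.** We have $\|V^{k+1}-V^k\|\le(eq)^k$ and $\|V_M-V^k\|\le2(eq)^k\le\varepsilon/4$.

*Proof.* Lemma B.1 applies to $\alpha=DU-DU'$ and the function $U-U'$. So (2) is a $q$-contraction.

The first iterate $V^1(h)=\mathbb E_hr$ is a martingale. Therefore $V^1(h)^2+\mathbb E_h\sum_s\sigma_{V^1}(Y_{\le s})^2=\mathbb E_hr^2\le1$, and $\|V^1-V^0\|\le\beta^T\le e^k$. This gives both norm bounds.

For the last inequality, let $x=L/B$. Since $\log(2+x)\le1+\sqrt{1+x}$, we have $K/B\ge\sqrt{1+x}$. Hence

$$(eq)^{-2}=\frac{ak}{4e^2B}\ge2\sqrt{1+x}\ge\sqrt{2+x}.$$

It follows that $k\log(1/(eq))\ge\frac k4\log(2+x)\ge2L$. Thus $(eq)^k\le\varepsilon^2\le\varepsilon/8$. ∎

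### B.2 Estimating the iterates

Let $\Phi$ be the class of convex functions $\mathbb R\to\mathbb R$ with slopes in $[0,1]$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

**Lemma B.3.** Suppose $X_0=0$ and $\|X_i-X\|_2\le A2^{-i}$ for all $i\ge0$. Suppose a copy of the pair $(X_i,X_{i-1})$ can be drawn with $R\,8^i$ queries. Using independent copies, define

$$\hat\mu_l(\varphi)=\varphi(0)+\sum_{i=1}^l\frac1{6^{l-i}}\sum_{u=1}^{6^{l-i}}\big[\varphi(X_i^{(i,u)})-\varphi(X_{i-1}^{(i,u)})\big].$$

This uses at most $4R\,8^l$ queries, and

$$\Big\|\sup_{\varphi\in\Phi}|\hat\mu_l(\varphi)-\mathbb E\varphi(X)|\Big\|_2\le67A\,2^{-l}.$$

*Proof.* The cost is at most $\sum_i6^{l-i}R\,8^i\le4R\,8^l$.

Consider $n$ i.i.d. pairs $(\xi_u,\xi'_u)$. We claim that

$$\Big\|\sup_{\varphi\in\Phi}\Big|\frac1n\sum_u\big[\varphi(\xi_u)-\varphi(\xi_u')\big]-\mathbb E\big[\varphi(\xi_1)-\varphi(\xi_1')\big]\Big|\Big\|_2\le\frac{4\|\xi_1-\xi_1'\|_2}{\sqrt n}.\tag{4}$$

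Let $z_u$ be uniform between $\xi_u'$ and $\xi_u$, and let $\varphi'$ be the right derivative. Then $\varphi(\xi_u)-\varphi(\xi'_u)$ is the conditional mean of $(\xi_u-\xi_u')\varphi'(z_u)$. By symmetrization with random signs $\epsilon_u$ and Jensen's inequality, the left side of (4) is at most

$$\frac2n\Big\|\sup_{\varphi\in\Phi}\Big|\sum_u\epsilon_u(\xi_u-\xi_u')\varphi'(z_u)\Big|\Big\|_2 .$$

Condition on everything except the signs, and order the indices by decreasing $z_u$. The vector $(\varphi'(z_u))_u$ is then nonincreasing with entries in $[0,1]$. So it is a convex combination of indicators of initial segments, and the supremum is at most the largest absolute partial sum. Doob's $L^2$ inequality proves (4).

Now $\mathbb E\hat\mu_l(\varphi)=\mathbb E\varphi(X_l)$, which is within $A2^{-l}$ of $\mathbb E\varphi(X)$. Also $\|X_i-X_{i-1}\|_2\le3A2^{-i}$. Summing (4) over the levels bounds the error by

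$$A2^{-l}\Big(1+12\sum_{j\ge0}(2/\sqrt6)^j\Big)\le67A2^{-l}.\qquad∎$$

**Lemma B.4.** Let $A_j=(10^4TM)^j$ and $R_j=40^jT$. For all $j,l\ge0$ and all $h$, there is an estimator $\hat V_l^j(h)$ that uses at most $R_j8^l$ queries and satisfies

$$\|\hat V_l^j(h)-V^j(h)\|_2\le A_j2^{-l},\qquad\hat V^j_0(h)=0.$$

*Proof.* For $j=0$, use the estimator $0$. Assume the claim for $j$.

*Estimating a gain.* Draw $y\sim P(\cdot|h)$, and let $X=V^j(hy)$ and $X_i=\hat V^j_i(hy)$. A pair $(X_i,X_{i-1})$, built on the same $y$, costs at most $2R_j8^i$ queries. With $\hat\mu_l$ from Lemma B.3, set

$$\hat D_l(h)=\inf_{\lambda>0,\eta}\{\lambda\rho+\eta+\hat\mu_l(\varphi_{\lambda,\eta})\}-\hat\mu_l(\mathrm{id}).$$

Both $\varphi_{\lambda,\eta}/M$ and the identity lie in $\Phi$. By Lemmas 2.2 and B.3,

$$\|\hat D_l(h)-DV^j(h)\|_2\le67(M+1)A_j2^{-l}\le101MA_j2^{-l}.$$

The cost is at most $8R_j8^l$. Lemma 2.2 with $U=0$ shows that $\hat D_0(h)=0$.

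*Estimating the next iterate.* Let $t=|h|$. Draw a completion $Y$ of $h$ and an index $s$ uniform on $\{t,\dots,T-1\}$. Put $X_0=0$ and

$$X=r(Y)+(T-t)DV^j(Y_{\le s}),\qquad X_i=r(Y)+(T-t)\hat D_i(Y_{\le s})\quad(i\ge1).$$

When $t=T$, the second terms are omitted. Then $\mathbb EX=V^{j+1}(h)$ and $\|X_i-X\|_2\le102\,TMA_j2^{-i}$ for all $i\ge0$. A pair costs at most $T+1+9R_j8^i\le10R_j8^i$ queries. By Lemma B.3, the estimator $\hat V_l^{j+1}(h)=\hat\mu_l(\mathrm{id})$ for these variables has the required error and cost. ∎

*Proof of Theorem 3.1.* Output $\hat V^k_l(\emptyset)$ for the smallest $l$ with $A_k2^{-l}\le\varepsilon/8$. By Markov's inequality, it is within $\varepsilon/4$ of $V^k(\emptyset)$ with probability at least $3/4$. Lemmas 2.1 and B.2 give $|V^k(\emptyset)-V(\emptyset)|\le3\varepsilon/4$. The cost is at most $R_k(16A_k/\varepsilon)^3\le\varepsilon^{-3}(TM)^{CK}$. ∎

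## C Proofs of Sections 3.2 and 3.3

Let $P$ be uniform on $\{\pm1\}$. The ball is then the set of distributions with mean in $[-\theta,\theta]$, and Assumption 2.1 gives

$$a\rho\le\theta^2\le\rho/a.\tag{5}$$

For a table $X:\{\pm1\}^n\to\mathbb R$, let $\mathcal V(X)$ be its largest admissible expectation. It is computed on the binary tree by the rule

$$F(x,x')=\frac{x+x'}2+\frac\theta2|x-x'|.$$

### C.1 Composition

**Lemma C.1.** Suppose $\theta\le1/8$ and the entries of $X$ are independent and lie in $[0,1]$. Then

$$\mathcal V(\mathbb EX)\le\mathbb E\,\mathcal V(X)\le\mathcal V(\mathbb EX)+2\theta.$$

*Proof.* The first inequality follows from convexity of $\mathcal V$.

The function $F$ is $\frac{1+\theta}2$-Lipschitz in each argument, and sibling values are independent. By the Efron–Stein inequality, the largest variance at a given height is multiplied by at most $(1+\theta)^2/2\le0.8^2$ at each step up the tree. So the standard deviation at height $j$ is at most $0.8^j/2$.

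For siblings $\xi,\xi'$ at height $j$, it follows that

$$\mathbb EF(\xi,\xi')\le F(\mathbb E\xi,\mathbb E\xi')+\theta\,\frac{0.8^j}{2\sqrt2}.$$

Since $F$ is monotone and commutes with adding constants, these errors add. Their sum is less than $2\theta$. ∎

An *$(n,d,\gamma)$-gadget* is a pair of random functions $G_0,G_1:\{\pm1\}^n\to[0,1]$ with two properties:

1. Every product of fewer than $d$ entries has the same expectation under $G_0$ and $G_1$.
2. $\mathbb E\,\mathcal V(G_1)-\mathbb E\,\mathcal V(G_0)\ge\gamma$.

**Lemma C.2.** Suppose $\theta\le1/8$, an $(n,d,\gamma)$-gadget exists with $\gamma>0$, and $\gamma^k\ge2k\theta$. Then there are random rewards $r_0,r_1:\{\pm1\}^{kn}\to\{0,1\}$ that have the same joint law on every set of fewer than $d^k$ strings, and

$$\mathbb E\,\mathcal V(r_1)-\mathbb E\,\mathcal V(r_0)\ge\gamma^k-2k\theta.$$

*Proof.* A table of level $0$ and type $i\in\{0,1\}$ is the single bit $i$. A table of level $j+1$ and type $i$ is drawn as follows. First draw $G=G_i$. Then, independently for each $y\in\{\pm1\}^n$, draw a bit with mean $G(y)$, and let $r(y,\cdot)$ be a fresh table of level $j$ whose type is that bit.

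*Indistinguishability.* We show by induction that at level $j$, products of fewer than $d^j$ entries have the same mean under both types. This is trivial for $j=0$. Take a product of fewer than $d^{j+1}$ entries at level $j+1$, and group them by their first block $y$. Given $G$, its mean is

$$\prod_y\big[(1-G(y))\,e_0(y)+G(y)\,e_1(y)\big],$$

where $e_i(y)$ is the mean of the product over that group in a level-$j$ table of type $i$. By induction, $e_0(y)=e_1(y)$ unless the group has at least $d^j$ entries. Fewer than $d$ groups are that large. So the display is a polynomial of degree less than $d$ in $G$, and property 1 applies. For bits, these moments determine the joint laws.

*Values.* Let $m_0$ and $m_0+\Delta_j$ be the expected values of the two types at level $j$, so that $\Delta_0=1$. Given $G$, the values of the subtables are independent, with means $m_0+\Delta_jG(y)$. If $\Delta_j\ge0$, then $\mathcal V(m_0+\Delta_jG)=m_0+\Delta_j\mathcal V(G)$. Lemma C.1 therefore gives $\Delta_{j+1}\ge\gamma\Delta_j-2\theta$. Since $\gamma\le1$, induction yields $\Delta_j\ge\gamma^j-2j\theta\ge0$ for $j\le k$. ∎

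### C.2 Construction of the gadgets

**Lemma C.3.** There is an absolute constant $C_1\ge1$ with the following property. For $s,\omega>0$ with $s\omega\le1$, there are laws $\nu_0,\nu_1$ on $\mathbb R$ whose characteristic functions agree on $[-\omega,\omega]$, such that

$$\nu_1(|Z|\ne s)\le C_1s^2\omega^2,\qquad\mathbb E_{\nu_1}[|Z|;\,|Z|\neq s]\le C_1s^2\omega,\qquad\mathbb E_{\nu_0}|Z|\le C_1s^2\omega.$$

Under both laws, $\mathbb EZ^2\le C_1s^2$ and $\mathbb EZ^4\le C_1s^2/\omega^2$.

*Proof.* Fix a real, even Schwartz function $\psi$ with $\int\psi(z)e^{i\xi z}dz=1$ for $|\xi|\le1$. Let $\psi_\omega(z)=\omega\psi(\omega z)$ and

$$\kappa(z)=\tfrac12\psi_\omega(z-s)+\tfrac12\psi_\omega(z+s)-\psi_\omega(z).$$

On $[-\omega,\omega]$, the Fourier transform of $\kappa$ is $\cos(s\xi)-1$. In particular, its positive and negative parts $\kappa_\pm$ have the same mass $\kappa_0$. Define

$$\nu_0=\frac{\delta_0+\kappa_+\,dz}{1+\kappa_0},\qquad\nu_1=\frac{\frac12\delta_s+\frac12\delta_{-s}+\kappa_-\,dz}{1+\kappa_0}.$$

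Their characteristic functions agree on $[-\omega,\omega]$.

By Taylor's theorem and $s\omega\le1$, we have $|\kappa(z)|=O\big(s^2\omega^3(1+\omega|z|)^{-6}\big)$. Hence $\int|z|^j|\kappa(z)|\,dz=O(s^2\omega^{2-j})$ for $0\le j\le4$. Together with $s^4\le s^2/\omega^2$, this gives all the bounds. ∎

**Lemma C.4.** Let $b=\theta^2n$, $c_0=1/(64\sqrt{C_1})$ and $C_2=144C_1$.

(a) If $b\le1$, there is an $(n,d,\gamma)$-gadget with $d\ge c_0\sqrt n$ and $\gamma=c_0\sqrt b$.

(b) If $b\ge C_2$, there is one with $d\ge n^{1/4}/b$ and $\gamma=1-6e^{-b/C_2}-C_2\,b\,n^{-1/4}$.

*Proof.* In both parts we take

$$G_i(y)=g(\langle Z,y\rangle),\qquad Z\sim\nu_i^{\otimes n},$$

where $g:\mathbb R\to[0,1]$ is a trigonometric polynomial of degree at most $m$. Let $d=\lceil\omega/m\rceil$. A product of fewer than $d$ entries is a linear combination of functions $e^{i\langle\xi,Z\rangle}$ with $\|\xi\|_\infty\le m(d-1)\le\omega$. So property 1 follows from Lemma C.3.

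For fixed $Z$, let $U(h)$ be the uniform conditional mean of $g(\langle Z,y\rangle)$ given the prefix $h$. Flipping bit $t$ changes $U$ by at most $2\,\mathrm{Lip}(g)|Z_t|$. Telescoping $U$ under an admissible law gives

$$\mathcal V\big(g(\langle Z,\cdot\rangle)\big)\le\mathbb E_{\rm unif}\,g(\langle Z,y\rangle)+\theta\,\mathrm{Lip}(g)\,\|Z\|_1.\tag{6}$$

*(a)* Take $g(x)=(1+\sin x)/2$, $m=1$, $s=1/(2\sqrt{C_1n})$ and $\omega=1/(16C_1s)$. Then $d\ge\omega\ge c_0\sqrt n$. By symmetry, the uniform mean in (6) is $1/2$, so

$$\mathbb E\,\mathcal V(G_0)\le\tfrac12+\tfrac12\theta nC_1s^2\omega=\tfrac12+\tfrac1{32}n\theta s.$$

For type 1, choose the bits independently given $Z$, with means $\theta\,\mathrm{sign}(Z_t)$. Averaging also over $Z$,

$$\mathbb Ee^{i\langle Z,y\rangle}=(u+iv)^n,\qquad u=\mathbb E\cos Z_1,\quad v=\theta\,\mathbb E\sin|Z_1|.$$

Lemma C.3 gives $1-\frac1{8n}\le u\le1$ and $v\le\theta/(2\sqrt n)$. It also gives

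$$v\ge\theta\big[(1-C_1s^2\omega^2)\sin s-C_1s^2\omega\big]\ge\theta s/2 .$$

The argument $\chi=\arctan(v/u)$ thus satisfies $\chi\ge v/2$ and $n\chi\le4/7$. Hence

$$\mathbb E\sin\langle Z,y\rangle\ge u^n\sin(n\chi)\ge\frac78\cdot\frac2\pi\cdot\frac{n\theta s}4\ge\frac{n\theta s}8.$$

So $\mathbb E\,\mathcal V(G_1)\ge\frac12+\frac1{16}n\theta s$. The difference is at least $n\theta s/32=c_0\sqrt b$.

*(b)* Take $m=\lfloor b\rfloor$, $s=\pi/(\theta n)$, $\omega=n^{1/4}$ and

$$g(x)=\Pr\big[\mathrm{Bin}\big(m,\tfrac{1-\cos x}2\big)>m/2\big].$$

Then $ns^2=\pi^2/b$, $s\omega\le n^{-1/4}$ and $\mathrm{Lip}(g)\le m$. Put $\delta=e^{-b/C_2}$, so that $e^{-m/8}\le\delta$. By Hoeffding's inequality, $g(x)\le\delta$ for $|x|\le\pi/3$, and $g(x)\ge1-\delta$ for $|x-\pi|\le\pi/3$.

Under either type, Chebyshev's inequality gives

$$\Pr\Big[\sum_tZ_t^2>2C_1ns^2\Big]\le\frac1{ns^2\omega^2}\le\frac b{\sqrt n}.$$

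Outside this event, suppose the bits are independent given $Z$. By Hoeffding's inequality, $\langle Z,y\rangle$ is then within $\pi/6$ of its conditional mean, except with probability $2\delta$.

For type 0, the uniform conditional mean is $0$. So (6) gives

$$\mathbb E\,\mathcal V(G_0)\le3\delta+\frac b{\sqrt n}+\theta mnC_1s^2\omega\le3\delta+\frac b{\sqrt n}+\pi C_1b\,n^{-1/4}.$$

For type 1, give bit $t$ the mean $\theta\,\mathrm{sign}(Z_t)\mathbf 1\{|Z_t|=s\}$. The conditional mean of $\langle Z,y\rangle$ is $\pi$ times the fraction of indices with $|Z_t|=s$. By Markov's inequality, this lies in $[5\pi/6,\pi]$ except with probability $6C_1/\sqrt n$. Therefore

$$\mathbb E\,\mathcal V(G_1)\ge1-3\delta-\frac{b+6C_1}{\sqrt n}.$$

Subtracting the two bounds proves the claim. ∎

### C.3 Proof of Theorem 3.2

Since $B/\varepsilon\ge16$, we may choose $C$ so large that $B$, $L$, $1/\varepsilon$ and each fixed constant below are at most $T^{0.01}$. Then (5) gives $\theta\le T^{-0.49}\le1/8$.

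We find an $(n,d,\gamma)$-gadget and an integer $k\le B+L$ such that, for a constant $c'>0$,

$$kn\le T,\qquad d\ge T^{1/5},\qquad\gamma^k\ge\sqrt\varepsilon,\qquad k\ge\frac{c'K}{\log(2+B/L)}-1.\tag{7}$$

If our choice gives $k=0$, the theorem reduces to the trivial bound $N\ge1$. So assume $k\ge1$.

**Case 1: $B\le14L$.** Let $\Lambda=2+L/B$. Choose $C_3\ge1$, depending only on $a$, such that $c_0\sqrt{a/(2\Lambda)}\ge\Lambda^{-C_3}$ for all $\Lambda\ge2$. Set

$$k=\Big\lfloor\frac L{2C_3\log\Lambda}\Big\rfloor\le L,\qquad n=\big\lfloor\min\{T/k,\ \theta^{-2}\}\big\rfloor\ge T^{0.97}.$$

By (5), $a/(2\Lambda)\le\theta^2n\le1$. Lemma C.4(a) gives $d\ge T^{1/5}$ and $\gamma^k\ge\Lambda^{-C_3k}\ge\sqrt\varepsilon$. Finally, $B\log\Lambda\le B+L\le15L$, so $K\le16L/\log\Lambda$. This proves (7).

**Case 2: $B>14L$.** Let $x=B/L$, and set

$$n=\lceil C_2\theta^{-2}\log x\rceil\ge T^{0.98},\qquad k=\Big\lfloor\frac{aB}{2C_2\log x}\Big\rfloor.$$

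Then $C_2\log x\le\theta^2n\le2C_2\log x$, so $kn\le aB/\theta^2\le T$. Lemma C.4(b) gives $d\ge T^{1/5}$ and $\gamma\ge1-7/x\ge e^{-14/x}$. Hence $\gamma^k\ge e^{-L/2}$. Since $K\le2B$, this proves (7).

**Conclusion.** In both cases $2k\theta<\varepsilon$. Apply Lemma C.2, letting the rewards ignore the last $T-kn$ tokens. Their expected values differ by more than $\sqrt\varepsilon-\varepsilon\ge3\varepsilon$.

Take an estimator that makes $N$ reward queries. Repeat it $J=O(L)$ times, take the median and clip to $[0,1]$. The failure probability is then at most $\varepsilon/2$, so the mean absolute error is at most $3\varepsilon/2$ on every instance.

Suppose $JN<d^k$. Once the algorithm's randomness and the fair token samples are fixed, each transcript is an event determined by fewer than $d^k$ table entries. The output therefore has the same law under $r_0$ and $r_1$. Their expected values then differ by at most $3\varepsilon$, a contradiction. Thus $N\ge T^{k/5}/J$, and (7) completes the proof. ∎

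### C.4 Proofs of Section 3.3

*Proof of Proposition 3.1.* Suppose a random Boolean reward always has value above $2\varepsilon$, and each fixed string has reward $1$ with probability at most $p$. An estimator must distinguish it from $r\equiv0$ with advantage $1/3$. A union bound over its queries gives $N\ge1/(3p)$. In both parts below, $P$ and a hidden string $y^*$ are uniform.

(a) Use bits and $r(y)=\mathbf 1\{\langle y,y^*\rangle\ge\theta T/2\}$. Hoeffding's inequality allows $p=e^{-\theta^2T/8}\le e^{-aB/8}$. It also shows that tilting every bit toward $y^*$ earns at least $1-p$. This exceeds $2\varepsilon$ if $p\le1/3$. Otherwise the claim follows from $N\ge1$.

(b) Let $|\Sigma|=\lfloor e^{B/(4\varepsilon)}\rfloor$, and let $r(y)=1$ exactly when $y_t=y^*_t$ for some $t$. We may take $p=T/|\Sigma|$. Mix the distribution of token $t$ with a point mass at $y_t^*$ of weight $\rho/\log|\Sigma|$. This is admissible by convexity of KL. It earns at least $1-e^{-4\varepsilon}>2\varepsilon$. ∎

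*Proof of Corollary 3.1.* (a) For fixed $B$, we have $K=\Theta(L/\log L)$ and $\log(2+B/L)=\Theta(1)$. The first claim follows from Theorems 3.1 and 3.2. For the second, take $\varepsilon=BT^{-1/C}$ in Theorem 3.2 and let $T\to\infty$.

(b) If $B$ is bounded, so are $K$ and $M$, and Theorem 3.1 applies. Otherwise, pass to a subsequence with $B\to\infty$. Where $T\ge(B/\varepsilon)^C$, the exponent in Theorem 3.2 diverges. Elsewhere $B>\varepsilon T^{1/C}$, and the bound in Proposition 3.1(a) is superpolynomial. ∎

## D Proofs of Section 4

*Proof of Theorem 4.1(a).* Let $k$ and $q$ be as in Appendix B. At prefix $h$, use Lemma B.4 with fresh randomness to estimate every $V^k(hy)$ with $L^2$ error at most $\varepsilon/(8TM)$. Choose $\hat w\in\mathcal W_M(h)$ to maximize the weighted mean of these estimates, and sample the next token from $\hat wP(\cdot|h)$. This makes $T|\Sigma|$ calls to the estimator, which gives the stated cost.

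The output law $Q$ has weights $\mathbb E\hat w$, which lie in $\mathcal W_M(h)$ by convexity. So $Q$ is admissible. Define its one-step loss

$$\ell(h)=DV^k(h)-(Q-P)V^k(h).$$

Since all weights are at most $M$, we have $0\le\ell(h)\le\varepsilon/(4T)$.

Let $W(h)$ be the expectation under $Q$, starting from $h$, of the reward plus all remaining losses $\ell$. Then

$$W=QW+\ell=PW+DV^k+(Q-P)(W-V^k).$$

Unrolling gives $W=V^{k+1}+S(Q-P)(W-V^k)$. By Lemma B.1,

$$\|W-V^{k+1}\|\le q\|W-V^k\|\le q\|W-V^{k+1}\|+q\|V^{k+1}-V^k\|.$$

As $q\le1/2$, Lemma B.2 yields $\|W-V^{k+1}\|\le\varepsilon/8$. It also yields $\|V_M-V^{k+1}\|\le q\|V_M-V^k\|\le\varepsilon/8$. With Lemma 2.1,

$$\mathbb E_Q\,r\ge W(\emptyset)-\varepsilon/4\ge V_M(\emptyset)-\varepsilon/2\ge V(\emptyset)-\varepsilon.\qquad∎$$

*Proof of Theorem 4.1(b).* The expected reward of an $(\varepsilon/2)$-optimal decoder lies in $[V(\emptyset)-\varepsilon/2,\,V(\emptyset)]$. Run it $\lceil3/\varepsilon^2\rceil\le T$ times and average the rewards of its outputs. By Chebyshev's inequality, the average is within $\varepsilon$ of $V(\emptyset)$ with probability at least $2/3$. A decoder with $N'$ reward queries thus gives an estimator with at most $T(N'+1)$ reward queries. Theorem 3.2 completes the proof. ∎
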